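# Best-of-M Expectiles for Offline Reinforcement Learning: What Imagination-Limited Q-Learning Converges To

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagination-Limited Q-learning (ILQ) is analyzed through an operator that gives a clipped, model-based target only to actions outside the data. It is trained, however, with a loss that gives this target to every action the actor selects. We determine what this loss computes in tabular problems. For a nonpositive offset and a model that is exact on the data, all equilibria share one value function. It solves an in-sample Bellman equation built from a statistic that we call the best-of-$M$ expectile. Its two extreme cases are exactly the value of implicit Q-learning and the policy of sparse Q-learning. We prove that the sampled algorithm converges to this value with mean squared error $O(1/t)$, although its mean update is discontinuous, and we find the exact worst-case bias of the limit. For positive offsets, we locate a critical value at which the probability of leaving the data jumps from zero to one. Below it, exact imagination rules out spurious equilibria. Without imagination, they can occur if and only if the trade-off factor is less than $M/(M+1)$.

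## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. Its central difficulty is that an overestimated action outside the data is never corrected by experience.

Two families of methods are relevant here. 1) In-sample learning: implicit Q-learning (IQL) [Kostrikov et al., 2022] and sparse Q-learning (SQL) [Xu et al., 2023] replace the Bellman maximum with a statistic of the logged actions. 2) Pseudo-target learning: mildly conservative Q-learning (MCQ) [Lyu et al., 2022] trains unseen actions toward the best value among $M$ behavior samples. ILQ [Liu et al., 2025] uses that value as a cap on a model-based target and adds an offset $\delta$.

The theory of the second family assumes that seen actions receive only the ordinary Bellman target. The algorithms make no such distinction. They draw actions from the actor and apply the pseudo-target to all of them with weight $1-\eta$. When the actor stays within the data, the entire penalty therefore falls on actions that the theory exempts from it. This raises our question: *what does the ILQ loss converge to, and what does the imagination contribute to the limit?*

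We find that, for $\delta\le0$, the second family is an in-sample method. The penalty lowers the best actions until they tie at a common level, and this level is a generalized expectile. We characterize the equilibria (Theorems 1–3), prove a convergence rate for the coupled actor and critic (Theorem 4), and compute the worst-case bias (Theorem 5). We then give sharp thresholds for the offset and the trade-off factor (Theorems 6 and 7). All proofs are in the Appendix.

## 2 Background

We consider a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$ and discount $\gamma\in[0,1)$. For $V\in\mathbb R^{\mathcal S}$, write
$$q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$
The value of a policy $\pi$ is $V^\pi$, and $x_+=\max\{x,0\}$.

### 2.1 Offline Reinforcement Learning

A data transition consists of $s\sim d$, $a\sim\beta(\cdot|s)$, $s'\sim P(\cdot|s,a)$, and a reward with mean $r(s,a)$ and magnitude at most $r_{\max}$. We assume $d(s)>0$ for all $s$. For a finite dataset, $d,\beta,r,P$ are the empirical quantities.

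An action is *seen* at $s$ if $\beta(a|s)>0$, and *unseen* otherwise. The optimal values over policies that use only seen actions are $V_{\beta^*}$ and $Q_{\beta^*}$.

### 2.2 The ILQ Loss

The imagined value is $Y_V(s,a)=\hat r+\gamma\sum_{s'}\hat p(s')V(s')$. Here $|\hat r|\le r_{\max}$, $\hat p$ is a probability vector, and the pair $(\hat r,\hat p)$ may be random, with a law depending only on $(s,a)$. We also allow $Y\equiv+\infty$, and then say that imagination is *off*.

The model is *exact* if $Y_V=q_V$ on seen pairs for all $V$. It is *consistent* if $Y_V\ge q_V$ almost surely on seen pairs for all $V$. Neither condition restricts unseen pairs. The expected backup of the tabular maximum-likelihood model is exact for the empirical process, and turning imagination off gives a consistent model.

Given a critic $Q$ and an actor $\pi$, let $V(s)=\sum_a\pi(a|s)Q(s,a)$. Draw $A_1,\dots,A_M\sim\beta(\cdot|s)$, independently of each other and of the model. The pseudo-target and its mean are
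$$Z(s,a)=\min\Big\{Y_V(s,a),\ \max_{i\le M}Q(s,A_i)\Big\}+\delta,\qquad z(s,a)=\mathbb E Z(s,a).$$
For $\eta\in(0,1)$, the critic loss is
$$\eta\,\mathbb E_{\rm data}\big(Q(s,a)-r-\gamma V(s')\big)^2+(1-\eta)\,\mathbb E_{s\sim d,\,a\sim\pi}\big(Q(s,a)-Z(s,a)\big)^2 .$$
The pseudo-target of MCQ corresponds to $\delta=0$ with imagination off. Put $\kappa=\eta/(1-\eta)$. With the targets held fixed, the gradient vanishes exactly when
$$\kappa\,\beta(a|s)\big(q_V(s,a)-Q(s,a)\big)=\pi(a|s)\big(Q(s,a)-z(s,a)\big)\quad\text{for all }s,a. \tag{1}$$

An *equilibrium* is a pair $(Q,\pi)$ that satisfies (1) and in which $\pi$ is a possibly randomized greedy policy for $Q$. Its *value* is $V(s)=\max_aQ(s,a)$. Section 5.1 treats the entropy-regularized actor.

## 3 Related Work

### 3.1 Value Regularization

The convergence results of Lyu et al. [2022] and Liu et al. [2025] concern operators that test whether an action is seen. These operators do not involve $\eta$. For $\delta\le0$ they keep unseen values at or below the best seen value, so their fixed points equal $Q_{\beta^*}$ on seen pairs. Theorem 5 shows that the loss has a different limit.

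It is known that penalizing the actor's actions can distort in-sample backups [Kumar et al., 2020; Mao et al., 2023]. For a density-weighted linear penalty, Chae et al. [2026] compute the critic's fixed point for a fixed actor and show that limit points of the actor stay within the data. Closest in spirit is the work of Eysenbach et al. [2023], who show that a regularized cross-entropy critic gives the actor the objective of one-step RL. Their result equates objectives and assumes that equilibrium is reached. To our knowledge, no earlier work identifies the limit of the MCQ or ILQ loss, or proves that the coupled updates converge.

### 3.2 In-sample Learning

Expectiles are due to Newey and Powell [1987], and IQL uses them as a backup. Hansen-Estruch et al. [2023] derive an implicit actor from the IQL critic. EMaQ [Ghasemipour et al., 2021] backs up the expected maximum of behavior samples. Policies proportional to $\beta\,(q-v)_+$ arise from $\chi^2$ regularization in SQL, which Xu et al. [2023] relate to conservative Q-learning. All three backups appear below as cases of one equation.

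## 4 Best-of-M Expectile Analysis

Section 4.1 defines the operator, and Section 4.2 connects it to the loss. Sections 4.3 and 4.4 treat convergence and bias.

### 4.1 Best-of-M Expectile Bellman Operator

Fix a state $s$ and a function $q$ on its seen actions. Throughout, $\max q$ ranges over seen actions. Let $A\sim\beta(\cdot|s)$, and put
$$X=\max_{i\le M}q(A_i),\qquad \Delta_s(q)=\max q-\mathbb EX .$$
Thus $\Delta_s(q)\ge 0$ is the regret of taking the best of $M$ samples.

**Definition 1.** The *best-of-$M$ expectile* $\rho_s(q)$ is the root $v$ of
$$F(v):=\kappa\,\mathbb E\big(q(A)-v\big)_+-\mathbb E(v-X)_++\delta=0. \tag{2}$$
The associated operator is $(\mathcal BV)(s)=\rho_s(q_V(s,\cdot))$.

**Theorem 1 (Contraction).** *For every real $\delta$, the root exists and is unique. It is below $\max q$ if and only if $\delta<\Delta_s(q)$, and otherwise it equals $\mathbb EX+\delta$. The operator $\mathcal B$ is a monotone $\gamma$-contraction in the sup norm.*

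Let $V^\dagger$ be the fixed point of $\mathcal B$. Put $q^\dagger=q_{V^\dagger}$ and $\Delta^\dagger(s)=\Delta_s(q^\dagger(s,\cdot))$. When $\delta<\Delta^\dagger(s)$, define
$$\pi^\dagger(a|s)\ \propto\ \beta(a|s)\big(q^\dagger(s,a)-V^\dagger(s)\big)_+ . \tag{3}$$
For $\delta\le0$, the only case left out is that $\delta=0$ and $q^\dagger(s,\cdot)$ is constant on seen actions. We call such a state *flat* and set $\pi^\dagger=\beta$ there.

### 4.2 Equilibria of the ILQ Loss

A greedy action is pulled toward its Bellman target with weight $\eta\beta(a|s)$ and toward the pseudo-target with weight $(1-\eta)\pi(a|s)$. In equilibrium, the actor gives each good action just enough probability to hold it at the level $V(s)$. Equation (2) says that these probabilities sum to one.

**Theorem 2 (Equilibrium).** *Let $\delta\le0$ and let the model be consistent. An equilibrium with policy $\pi^\dagger$ exists. Every equilibrium has $V=V^\dagger$, has $Q=\min\{q^\dagger,V^\dagger\}$ on seen pairs, and has $\pi=\pi^\dagger$ at all non-flat states.*

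In this regime, an exact model and no model give the same answer. For $\delta<0$, Theorems 1 and 2 also hold with $M=\infty$, meaning that the cap is the maximum over all seen actions.

**Corollary 1.** *Let the model be consistent.*

1. *If $M=1$ and $\delta=0$, the equilibrium value is the value function of IQL with expectile level $\eta$.*
2. *If $M=\infty$ and $\delta<0$, the equilibrium policy is the policy of SQL with regularization weight $|\delta|/(2\kappa)$.*

With a negative offset, we can also describe the effect of an arbitrary, possibly wrong, model.

**Theorem 3 (Arbitrary model).** *Let $\delta<0$. For every model, an equilibrium exists, and all equilibria have the same value and policy. On seen pairs, $Q=\min\{q_V,V\}$ and*
$$\pi(a|s)=\frac{\kappa\,\beta(a|s)\big(q_V(s,a)-V(s)\big)_+}{|\delta|+\mathbb E\big(V(s)-\min\{Y_V(s,a),\ \max_iq_V(s,A_i)\}\big)_+}. \tag{4}$$
*The policy uses only seen actions, and $V\le\min\{V^\dagger,V^\pi\}$. Neither $V$ nor $\pi$ depends on the model at unseen pairs.*

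The model thus affects the equilibrium value and policy only by underestimating seen actions.

### 4.3 Convergence of the ILQ Algorithm

We study stochastic gradient steps on the loss, with a greedy actor.

> **Algorithm 1 (Tabular ILQ).** Start from any $Q_0$. For $t=0,1,\dots$:
>
> 1. Let $\pi_t$ be any deterministic greedy policy for $Q_t$, and let $V_t=\max_aQ_t(\cdot,a)$.
> 2. Draw a fresh transition $(s,a,r,s')$. Let $g$ be the action of $\pi_t$ at $s$, and draw $Z(s,g)$ using $Q_t$ and $V_t$.
> 3. Set $Q_{t+1}=Q_t+\alpha_tU_t$, where
> $$U_t=\eta\big(r+\gamma V_t(s')-Q_t(s,a)\big)\mathbf 1_{s,a}+(1-\eta)\big(Z(s,g)-Q_t(s,g)\big)\mathbf 1_{s,g}.$$

The mean update jumps when the greedy action changes. Whenever the equilibrium policy is randomized at a non-flat state, the equilibrium lies on such a discontinuity. Results for contractive stochastic approximation therefore do not apply. We borrow the use of a high-order norm as a Lyapunov function from Chen et al. [2020]. The new step is a choice of weights for which the jumps have a favorable sign.

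Let $(\bar Q,\bar\pi)$ be an equilibrium from Theorem 2 or 3, with value $\bar V$ and with $\bar\pi=\beta$ at flat states. Define
$$\varepsilon_t=\max\Big\{\max_{\rm seen}|Q_t(s,a)-\bar Q(s,a)|,\ \max_{\rm unseen}\big(Q_t(s,a)-\bar V(s)\big)_+\Big\}.$$
In particular, $\|V_t-\bar V\|_\infty\le\varepsilon_t$.

**Theorem 4 (Convergence).** *Suppose that $\delta<0$ and the model is arbitrary, or that $\delta=0$ and the model is consistent.*

1. *For deterministic positive steps with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, we have $\varepsilon_t\to0$ almost surely.*
2. *There are explicit constants $\omega,t_0,K$ such that the steps $\alpha_t=2/(\omega(t+t_0))$ give $\mathbb E\varepsilon_t^2\le4K/(t+t_0)$ for all $t$.*
3. *With the steps of part 2, the average $T^{-1}\sum_{t<T}\pi_t(\cdot|s)$ approaches $\bar\pi(\cdot|s)$ with mean squared error $O(1/T)$ at every non-flat state.*

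Averaging is necessary in part 3, since each $\pi_t$ is deterministic.

### 4.4 Value Gap

Let $\sigma\in(0,1)$ and $G>0$ satisfy three conditions:

1. At each state, $\beta$ gives probability at least $\sigma$ to the seen actions that maximize $Q_{\beta^*}$.
2. On seen pairs, $V_{\beta^*}(s)-Q_{\beta^*}(s,a)\le G$.
3. The offset satisfies $-\kappa\sigma G\le\delta\le0$.

**Theorem 5 (Value gap).** *Put*
$$b=\frac{(1-\sigma)^MG+|\delta|}{\kappa\sigma+(1-\sigma)^M}.$$
*Then*
$$V_{\beta^*}-\frac b{1-\gamma}\ \le\ V^\dagger\ \le\ V^{\pi^\dagger}\ \le\ V_{\beta^*}.$$
*For every admissible choice of parameters, some instance attains the first bound. If $\delta=0$, every $\ell$ with $0<\ell<\min\{G,\gamma b/(1-\gamma)\}$ occurs as $V_{\beta^*}(s)-V^{\pi^\dagger}(s)$ in some instance.*

The loss therefore has a bias that the idealized operator lacks, and this bias can change the policy. At $\delta=0$ it decays exponentially in $M$. For $\eta=0.9$ and $\sigma=0.2$, the ratio $b/G$ is about $0.31$ for IQL ($M=1$) and about $0.056$ for $M=10$.

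## 5 Parameter and Ablation Study

Liu et al. [2025] vary $\delta$ and remove the imagination experimentally. We study both changes analytically.

### 5.1 Actor Temperature

A *soft equilibrium* at temperature $\tau>0$ satisfies (1) with $\pi(a|s)\propto\exp(Q(s,a)/\tau)$. Call an equilibrium *fully trained* if $Q=z$ on all unseen pairs, including those that the actor does not play.

**Proposition 1.** *For every model and every $\delta$, soft equilibria exist and are bounded uniformly in $\tau$. Each of their limit points as $\tau\to0$ is a fully trained equilibrium.*

Our equilibrium results therefore also describe the entropy-regularized actor in the limit of low temperature.

### 5.2 Offset Parameter δ

**Theorem 6 (Critical offset).** *Let the model be consistent and let $(Q,\pi)$ be a fully trained equilibrium. Suppose that every state $s$ has an unseen action $o$ with $Y_V(s,o)\ge\max_{a\ \rm seen}Q(s,a)$ almost surely. Then $V=V^\dagger$, and at each state:*

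1. *if $\delta<\Delta^\dagger(s)$, the actor plays $\pi^\dagger(\cdot|s)$ and uses only seen actions;*
2. *if $\delta>\Delta^\dagger(s)$, the actor uses only unseen actions.*

The hypothesis asks for one highly rated unseen action per state. With imagination off, every unseen action qualifies. In case 2, Theorem 1 shows that the backup is that of EMaQ plus $\delta$.

In a one-state problem, the critical offset is $\Delta_s(r)$, whatever the value of $\eta$. As $\delta$ rises toward it, (3) discards more of the inferior actions, until only the best seen actions remain. Past it, the policy leaves the data entirely. This agrees qualitatively with the report of Liu et al. that positive offsets tend to help slightly but sometimes cause failure.

### 5.3 Without Imagination

With $\delta>0$, the pseudo-target can raise the value of a played action. That raises the cap, which raises the pseudo-target again. The next theorem determines when this feedback can sustain a bad action below the critical offset.

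**Theorem 7 (Role of imagination).** *Consider instances with $0<\delta<\Delta^\dagger(s)$ at every state.*

1. *If the model is exact, then for every $\eta$ an equilibrium exists, and every equilibrium has value $V^\dagger$ and policy $\pi^\dagger$.*
2. *If $\eta\ge M/(M+1)$, the same holds for every consistent model, in particular with imagination off.*
3. *If $\eta<M/(M+1)$, there is such an instance, with one state and three seen actions, in which $\pi^\dagger$ is optimal but ILQ with imagination off has another equilibrium. Its unique greedy action has the lowest reward.*

Imagination thus has a provable benefit, which comes from its values on *seen* actions.

For $M=10$, the threshold is about $0.909$. In the ablation of Liu et al., performance without imagination stayed competitive on the two tasks whose reported $\eta$ is $0.95$. It dropped on the four tasks with $\eta\le0.9$. This agreement is only suggestive. Those experiments use neural networks, and one of the four tasks has $\delta<0$, where Theorem 2 predicts no effect for an exact model.

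## 6 Conclusion

For nonpositive offsets and consistent models, tabular ILQ converges to a best-of-$M$ expectile value, which connects it exactly to IQL and SQL. The trade-off factor acts as an expectile level. The offset is safe up to the best-of-$M$ regret, provided that imagination is exact or $\eta\ge M/(M+1)$. Convergence for positive offsets remains open.

## References

- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- J. Chae, J. Park, Y. Shin, G. Kim, S. Han, and Y. Sung. Flow actor-critic for offline reinforcement learning. arXiv:2602.18015, 2026.
- Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.
- B. Eysenbach, M. Geist, S. Levine, and R. Salakhutdinov. A connection between one-step RL and critic regularization in reinforcement learning. *ICML*, 2023.
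- S. K. S. Ghasemipour, D. Schuurmans, and S. S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*, 2021.
- P. Hansen-Estruch, I. Kostrikov, M. Janner, J. G. Kuba, and S. Levine. IDQL: Implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573, 2023.
- I. Kostrikov, A. Nair, and S. Levine. Offline reinforcement learning with implicit Q-learning. *ICLR*, 2022.
- A. Kumar, A. Zhou, G. Tucker, and S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.
- W. Liu, Z. Wu, J. Wang, D. Huang, and S. Zhou. Imagination-limited Q-learning for offline reinforcement learning. arXiv:2505.12211, 2025.
- J. Lyu, X. Ma, X. Li, and Z. Lu. Mildly conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2022.
- Y. Mao, H. Zhang, C. Chen, Y. Xu, and X. Ji. Supported value regularization for offline reinforcement learning. *NeurIPS*, 2023.
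- W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55(4), 1987.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- H. Xu, L. Jiang, J. Li, Z. Yang, Z. Wang, V. W. K. Chan, and X. Zhan. Offline RL with no OOD actions: In-sample learning via implicit value regularization. *ICLR*, 2023.

## A Appendix

When the state is fixed, we omit it and write actions as subscripts. An action is *played* if $\pi_a>0$.

We repeatedly use a standard fact. If an operator $\mathcal T$ is monotone and $\mathcal T(V+c)=\mathcal TV+\gamma c$ for constants $c$, then it is a $\gamma$-contraction in the sup norm. Moreover, $V\le\mathcal TV$ implies that $V$ is at most the fixed point, and likewise with the inequalities reversed.

### A.1 Analysis of the Equilibria

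**Proof of Theorem 1.** The function $F$ is continuous, with limits $+\infty$ at $-\infty$ and $-\infty$ at $+\infty$. Its first two terms are nonincreasing. The first decreases strictly below $\max q$, and the second does so above $\max q$. Hence the root exists and is unique.

For $v\ge\max q$ we have $F(v)=\mathbb EX+\delta-v$. In particular $F(\max q)=\delta-\Delta(q)$, which gives the second claim.

Finally, $F$ is nondecreasing in $q$ and is unchanged when $q$ and $v$ are shifted together. So $\rho$ is monotone and $\rho(q+c)=\rho(q)+c$, and the standard fact applies. ∎

**Lemma 1.** *Let the model be consistent and let $\delta$ be arbitrary. Fix a state of an equilibrium, and put $q=q_V$ and $L=\mathbb E\max_iQ_{A_i}$.*

*(a) If $V>L+\delta$, then $Q=\min\{q,V\}$ on seen actions, $V=\rho(q)<\max q$, and $\pi\propto\beta(q-V)_+$.*

*(b) If $V\le L+\delta$, then $V\ge\max q$.*

*Proof.* Always $z_a\le L+\delta$. Equality holds when $a$ is seen and $q_a\ge V$, because then $Y_a\ge V\ge\max_iQ_{A_i}$.

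(a) A played action has $Q_a=V>z_a$. By (1), it is seen and $q_a>V$. An unplayed seen action has $q_a=Q_a\le V$, again by (1). Thus $Q=\min\{q,V\}$ on seen actions, and so $V-L=\mathbb E(V-X)_+$. Equation (1) becomes
$$\pi_a\,(V-L-\delta)=\kappa\beta_a(q_a-V)_+ .$$
Summing over $a$ gives $F(V)=0$.

(b) Suppose that a seen action has $q_a>V\ge Q_a$. By (1), it is played and $V>z_a=L+\delta$, a contradiction. ∎

**Proof of Theorem 2.** Consider a state in case (b). Since $L\le V$ and $\delta\le0$, we must have $\delta=0$ and $Q_a=V$ for all seen $a$. The right side of (1) is then nonnegative, so $q_a\ge V$. Together with (b), this gives $q_a=V$ for all seen $a$, and hence $V=\rho(q)$.

In both cases, therefore, $V=\mathcal BV$, so $V=V^\dagger$. Case (b) occurs only at flat states, and the formulas for $Q$ and $\pi$ follow.

For existence, take $V=V^\dagger$, $q=q^\dagger$ and $\pi=\pi^\dagger$. Set $Q=\min\{q,V\}$ on seen pairs and $Q=z$ on unseen pairs. This is well defined because $z$ depends only on $V$ and the seen entries of $Q$. By (2),
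$$V-L-\delta=\kappa\,\mathbb E(q_A-V)_+\ge0 .$$
So $z\le V$, $\max_aQ_a=V$, and $\pi$ is greedy. For played actions, $z_a=L+\delta$, and (1) follows from the last display. For all other actions, both sides of (1) vanish.

This construction works for any $\delta$, provided that each state is flat or has $\delta<\Delta^\dagger(s)$. ∎

**Proof of Corollary 1.** For $M=1$ and $\delta=0$, equation (2) reads $\eta\,\mathbb E(q_A-v)_+=(1-\eta)\,\mathbb E(v-q_A)_+$. This defines the $\eta$-expectile, so $V=\mathcal BV$ is the IQL equation.

SQL with weight $\alpha$ sets $Q=q_V$ and chooses $V(s)$ to minimize
$$\mathbb E\Big(1+\frac{Q_A-V}{2\alpha}\Big)_+^2+\frac V\alpha$$
with $Q$ held fixed. Its policy is proportional to $\beta\,(Q-V+2\alpha)_+$. The first-order condition is $\mathbb E(Q_A-V+2\alpha)_+=2\alpha$.

For $M=\infty$ and $\delta<0$, equation (2) reduces to $\mathbb E(q_A-v)_+=|\delta|/\kappa$. With $2\alpha=|\delta|/\kappa$, SQL therefore solves $V=\mathcal BV+2\alpha$. Hence $V=V^\dagger+2\alpha/(1-\gamma)$ and $Q-V+2\alpha=q^\dagger-V^\dagger$. ∎

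**Proof of Theorem 3.** In any equilibrium, $V-z_a\ge|\delta|>0$. As in Lemma 1(a), played actions are seen and have $q_a>V$, and $Q=\min\{q,V\}$ on seen actions. Consequently $V-z_a=\lambda_a(V)$, where
$$\lambda_a(v)=|\delta|+\mathbb E\big(v-\min\{Y_a,X\}\big)_+ .$$
Equation (1) now gives (4). Summing (4) gives $\Gamma(V)=1$, where
$$\Gamma(v)=\sum_{a\ \rm seen}\frac{\kappa\beta_a(q_a-v)_+}{\lambda_a(v)} .$$

For fixed $q$ and $Y$, the function $\Gamma$ is continuous. It decreases strictly from $+\infty$ to $0$ on $(-\infty,\max q]$ and vanishes afterwards. So $\Gamma(v)=1$ has a unique root. This root is nondecreasing in $q$ and $Y$, and it commutes with a common shift of both.

Evaluating the root at $(q_V,Y_V)$ in each state defines a monotone $\gamma$-contraction $\tilde{\mathcal B}$. Every equilibrium value is its fixed point. Conversely, given that fixed point, define $\pi$ by (4), $Q=\min\{q,V\}$ on seen pairs, and $Q=z$ on unseen pairs. Then $\pi$ is greedy and (1) holds.

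Only seen pairs enter $\Gamma$. Taking $Y=\infty$ turns $\Gamma=1$ into (2), so $\tilde{\mathcal B}\le\mathcal B$ and $V\le V^\dagger$. Finally, $V\le\sum_a\pi_aq_a$ at each state, which gives $V\le V^\pi$. ∎

### A.2 Analysis of Convergence

Assume the hypotheses of Theorem 4. Let $\bar q=q_{\bar V}$, let $\bar z$ be the mean pseudo-target at equilibrium, and put
$$\lambda(s,a)=\bar V(s)-\bar z(s,a)\ge0 .$$
At a non-flat state, $\lambda(s,a)>0$ for all $a$. Indeed, it is at least $|\delta|$ when $\delta<0$, and at least $\kappa\mathbb E(\bar q_A-\bar V)_+>0$ when $\delta=0$. At a flat state, $\lambda(s,a)=0$ for seen $a$.

**Weights and constants.** At non-flat states let $w(s,a)=\min_{a'}\lambda(s,a')/\lambda(s,a)$. At flat states let $w=1$. Write $\mu(s,a)=d(s)\beta(a|s)$ and $n=|\mathcal S||\mathcal A|$, and set
$$w_0=\min w,\qquad \mu_0=\min_{\rm seen}\mu,\qquad c=\min\{\eta,1-\eta\}\,\mu_0w_0\le\tfrac12 .$$
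Let $p$ be the least even integer with $p\ge2/(c(1-\gamma))$. Define
$$\|x\|=\Big(\sum_{s,a}w(s,a)\,x(s,a)^p\Big)^{1/p},\qquad \omega=\frac c{2pn}.$$

**Error and mean update.** Given any $Q$, let $Q^\circ$ equal $\bar Q$ on seen pairs and $\min\{Q,\bar V\}$ on unseen pairs. Then $\max_aQ^\circ(s,a)=\bar V(s)$. Put $e=Q-Q^\circ$. For $Q=Q_t$ we have $\|e\|_\infty=\varepsilon_t$.

Let $V=\max_aQ(\cdot,a)$, let $g_s$ be any greedy action at $s$, and let $z$ be the mean pseudo-target for $Q$. Put $\Lambda_s=V(s)-z(s,g_s)$, which is nonnegative because $\delta\le0$. Equation (1) at equilibrium says that $\eta\mu(\bar q-\bar Q)=(1-\eta)d\,\bar\pi\lambda$. The mean update is therefore
$$h(s,a)=\eta\mu(s,a)\,(q_V-\bar q-e)(s,a)+(1-\eta)d(s)\big[\bar\pi(a|s)\lambda(s,a)-\mathbf 1\{a=g_s\}\Lambda_s\big]. \tag{5}$$

**Lemma 2 (Drift).** *For every $Q$ and every choice of greedy actions,*
$$D:=\sum_{s,a}w(s,a)\,e(s,a)^{p-1}h(s,a)\le-\omega\|e\|^p .$$

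*Proof.* Let $m=\|e\|_\infty$, which we may assume is positive. Put
$$m_0=\max_{\rm seen}|e|,\qquad m_1=\max\{m_0,\gamma m\}.$$
We have $\|V-\bar V\|_\infty\le m$. Hence $|q_V-\bar q|\le\gamma m$ and $|z-\bar z|\le m_1$. By convexity of $u\mapsto u^p$,
$$u^{p-1}(y-u)\le (y^p-u^p)/p\le m_1^p/p\qquad\text{whenever }|y|\le m_1. \tag{6}$$

*The Bellman term.* By (6), $e^{p-1}(q_V-\bar q-e)\le m_1^p/p$ at every seen pair. If $m_0>\gamma m$, then at a pair attaining $m_0$ this quantity is at most $-m_1^{p-1}(m_1-\gamma m)$.

*The penalty term.* Fix $s$, write $g=g_s$, and set
$$u=V(s)-\bar V(s),\qquad y=z(s,g)-\bar z(s,g).$$
Then $\Lambda_s=\lambda_g+u-y$. The second term of (5) contributes $(1-\eta)d(s)J_s$ to $D$, where
$$J_s=\sum_a\bar\pi_aw_a\lambda_ae_a^{p-1}-w_g\Lambda_se_g^{p-1}.$$
Since $g$ is greedy for $Q$ and $\bar\pi$ is greedy for $Q^\circ$,
$$e_a\le u\le e_g\qquad\text{whenever }\bar\pi_a>0 .$$
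At a non-flat state, $w_a\lambda_a$ does not depend on $a$. Since $\Lambda_s\ge0$ and $p-1$ is odd,
$$J_s\le w_g(\lambda_g-\Lambda_s)u^{p-1}=w_g\,u^{p-1}(y-u). \tag{7}$$

At a flat state,
$$J_s=-\Lambda_se_g^{p-1}\le u^{p-1}(y-u)-\lambda_gu^{p-1}.$$
This gives (7) unless $g$ is unseen and $u<0$. In that remaining case $e_g=0$, so $J_s=0$. By (6), we conclude that $J_s\le m_1^p/p$ at every state.

If $m>m_0$, then $m$ is attained at an unseen pair. At its state $u=m$, and (7) gives $J_s\le-w_0m^{p-1}(m-m_1)$.

*Combining the terms.* The coefficients $\eta\mu w$ and $(1-\eta)d$ sum to at most one. With $x=m_1/m\in[\gamma,1]$, we obtain
$$D\le m^p\Big(\frac{x^p}p-c\,f(x)\Big),\qquad f(x)=x^{p-1}(x-\gamma)+(1-x).$$
This covers all cases, because the first summand of $f$ vanishes when $m_0\le\gamma m$ and the second vanishes when $m=m_0$.

We have $f(x)\ge(1-\gamma)x^{p-1}$, so the choice of $p$ gives $x^p/p\le cf(x)/2$. We also have $f(x)\ge1/p$. For $x\le1-1/p$, this follows from $f(x)\ge1-x$. For larger $x$, it follows from $x^{p-1}>1/3$ and $p\ge4/(1-\gamma)$.

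Thus $D\le-cm^p/(2p)$. Since $\|e\|^p\le nm^p$, the lemma follows. ∎

**Proof of Theorem 4.** For $p\ge2$, half the squared $\ell_p$ norm is $(p-1)$-smooth with respect to that norm [Beck, 2017, Chapter 5]. After rescaling coordinates, this states that
$$\|x+y\|^2\le\|x\|^2+2\|x\|^{2-p}\sum w\,x^{p-1}y+(p-1)\|y\|^2,$$
where the middle term is zero at $x=0$.

Coordinatewise, $|e_{t+1}|\le|Q_{t+1}-Q_t^\circ|=|e_t+\alpha_tU_t|$. Since $1/w_0\le p$, we also have $\varepsilon_t\le p^{1/p}\|e_t\|\le2\|e_t\|$.

Let $C=r_{\max}+2\max_{\rm seen}|\bar Q|+|\delta|$. Each of the two residuals in $U_t$ has magnitude at most $C+2\varepsilon_t$. Hence $\|U_t\|^2\le2C^2+32\|e_t\|^2$. Let $\mathcal F_t$ be the history up to the choice of $\pi_t$. Lemma 2 gives
$$\mathbb E\big[\|e_{t+1}\|^2\mid\mathcal F_t\big]\le\big(1-2\omega\alpha_t+32p\alpha_t^2\big)\|e_t\|^2+2pC^2\alpha_t^2. \tag{8}$$

*Part 1.* The theorem of Robbins and Siegmund [1971] concerns nonnegative adapted sequences with $\mathbb E[x_{t+1}|\mathcal F_t]\le(1+a_t)x_t-y_t+b_t$ and $\sum(a_t+b_t)<\infty$. It states that $x_t$ converges and $\sum y_t<\infty$ almost surely. By (8), $\|e_t\|^2$ converges and $\sum\alpha_t\|e_t\|^2<\infty$. Since $\sum\alpha_t=\infty$, the limit is zero.

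*Part 2.* Take
$$t_0=64p/\omega^2,\qquad K=\max\{t_0\|e_0\|^2,\ 8pC^2/\omega^2\}.$$
Then $32p\alpha_t\le\omega$. With $k=t+t_0$, inequality (8) gives
$$\mathbb E\|e_{t+1}\|^2\le(1-2/k)\,\mathbb E\|e_t\|^2+K/k^2 .$$
Since $(k-1)/k^2\le1/(k+1)$, induction yields $\mathbb E\|e_t\|^2\le K/(t+t_0)$. Now use $\varepsilon_t\le2\|e_t\|$.

*Part 3.* Fix a seen pair at a non-flat state, and evaluate all quantities at that pair. By (5),
$$\big|h_t-(1-\eta)\,d\,\lambda\,(\bar\pi-\pi_t)\big|\le2\varepsilon_t .$$
Summation by parts gives
$$\sum_{t<T}U_t=\sum_{t<T}\frac{e_{t+1}-e_t}{\alpha_t}=\frac\omega2\Big((T-1+t_0)e_T-t_0e_0-\sum_{t=1}^{T-1}e_t\Big).$$
By part 2, this sum and $\sum_{t<T}\varepsilon_t$ both have $L^2$ norm $O(\sqrt T)$. So does the martingale $\sum_{t<T}(U_t-h_t)$, whose increments have bounded second moments. Since $\lambda>0$, the same bound holds for $\sum_{t<T}(\bar\pi-\pi_t)$. The claim for unseen actions follows because probabilities sum to one. ∎

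### A.3 Analysis of the Value Gap

**Proof of Theorem 5.** The policy $\pi^\dagger$ uses only seen actions with $q^\dagger\ge V^\dagger$. Hence $V^\dagger\le V^{\pi^\dagger}\le V_{\beta^*}$.

The condition on $\delta$ gives $0\le b\le G$. Evaluate (2) with $q=Q_{\beta^*}(s,\cdot)$. The probability that all $M$ samples miss the best seen actions is at most $(1-\sigma)^M$, so
$$F\big(V_{\beta^*}(s)-b\big)\ge\kappa\sigma b-(1-\sigma)^M(G-b)-|\delta|=0 .$$
Thus $\mathcal BV_{\beta^*}\ge V_{\beta^*}-b$. The function $W=V_{\beta^*}-b/(1-\gamma)$ then satisfies $W\le\mathcal BW$, so $W\le V^\dagger$.

For equality, take a single state $s_1$ with rewards $0$ and $-G$, logged with probabilities $\sigma$ and $1-\sigma$. Then $\rho(r)=-b$, so $V^\dagger=-b/(1-\gamma)$, while $V_{\beta^*}=0$.

For the last claim, let $\delta=0$ and add two states. State $s_2$ is absorbing with zero rewards. At $s_0$, an action logged with probability $\sigma$ gives reward $0$ and leads to $s_1$. The other action gives reward $-\ell$ and leads to $s_2$. The three conditions still hold, and
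$$q^\dagger(s_0,\cdot)=\big(-\gamma b/(1-\gamma),\ -\ell\big).$$
The function $F$ is positive at the smaller entry and negative at the larger, so $V^\dagger(s_0)$ lies strictly between them. Hence $\pi^\dagger$ takes the second action and loses $\ell$. ∎

### A.4 Analysis of the Parameters

**Proof of Proposition 1.** Let $\beta_0$ be the least positive behavior probability. Define $B$ by
$$(1-\gamma)B=r_{\max}+\gamma|\delta|+|\delta|/(\kappa\beta_0).$$
Let $\mathcal K_B$ be the box with $|Q|\le B$ on seen pairs and $|Q|\le B+|\delta|$ on unseen pairs. Soft equilibria are the fixed points of the continuous map
$$\Psi Q=\big(1-\eta\beta-(1-\eta)\pi\big)Q+\eta\beta\,q_V+(1-\eta)\pi z,$$
where $\pi$ is the softmax policy of $Q$.

On $\mathcal K_B$, both $|q_V|$ and any finite $|Y_V|$ are at most $B-|\delta|/(\kappa\beta_0)$, and $|z|\le B+|\delta|$. Each coordinate of $\Psi Q$ is a convex combination, and $\eta\beta/(\kappa\beta_0)\ge1-\eta$ on seen pairs. So $\Psi$ maps $\mathcal K_B$ into itself, and Brouwer's theorem gives a fixed point.

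For any fixed point $Q$, let $B'$ be minimal with $Q\in\mathcal K_{B'}$. Suppose that $B'>B$. The bounds on $q_V$ and $Y_V$ then hold strictly with $B'$ in place of $B$. This gives $|Q|<B'$ on seen pairs, and then $|Q|=|z|<B'+|\delta|$ on unseen pairs. This contradicts minimality, so all soft equilibria lie in $\mathcal K_B$.

A softmax policy has full support, so (1) forces $Q=z$ on unseen pairs. This identity and (1) pass to limits, and the limiting policy is greedy. ∎

**Proof of Theorem 6.** At each state, $L+\delta=z_o=Q_o\le V$.

If the inequality is strict, Lemma 1(a) applies. Then $V=\rho(q)$, $\delta<\Delta(q)$ and $\pi\propto\beta(q-V)_+$.

Otherwise $V=L+\delta$, and $V\ge\max q$ by Lemma 1(b). A played seen action has $Q_a=V\ge z_a$, so (1) gives $q_a\ge V$ and hence $q_a=Q_a$. Unplayed seen actions also have $q_a=Q_a$. Thus $L=\mathbb EX$ and $V=\mathbb EX+\delta\ge\max q$. It follows that $\delta\ge\Delta(q)$ and $V=\rho(q)$. If $\delta>\Delta(q)$, then $V>\max q$, so no seen action is greedy.

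In both cases $V=\mathcal BV$. Therefore $V=V^\dagger$ and $q=q^\dagger$, and both claims follow. ∎

**Proof of Theorem 7.** *Parts 1 and 2.* Existence follows from the construction in the proof of Theorem 2.

Take any equilibrium and a state in case (b) of Lemma 1. We claim that
$$V\le\mathbb EX+\delta. \tag{9}$$
Let $I$ be the set of seen actions with $Q_a>q_a$. By (1), each $a\in I$ is played and satisfies
$$\kappa\beta_a(Q_a-q_a)=\pi_a(z_a-V)>0. \tag{10}$$
If $I$ is empty, then $L\le\mathbb EX$ and (9) holds. Assume now that $I$ is nonempty.

Suppose that the model is exact, and choose $a\in I$ with the smallest $q_a$. For every seen $a'$ we have $\min\{q_a,Q_{a'}\}\le q_{a'}$. This holds by the choice of $a$ when $a'\in I$, and by the definition of $I$ otherwise. Hence
$$V<z_a=\mathbb E\max_i\min\{q_a,Q_{A_i}\}+\delta\le\mathbb EX+\delta .$$

Suppose instead that $\eta\ge M/(M+1)$, that is, $\kappa\ge M$. Sum (10) over $I$ and use $z_a\le L+\delta$. This gives the last inequality in
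$$L-\mathbb EX\le M\,\mathbb E(Q_A-q_A)_+\le\kappa\,\mathbb E(Q_A-q_A)_+\le L+\delta-V,$$
and (9) follows.

In case (b) we thus have $\max q\le V\le\mathbb EX+\delta=\rho(q)$, where the equality comes from Theorem 1. In case (a) we have $V=\rho(q)$. Consequently
$$\mathcal B_-V\le V\le\mathcal BV,\qquad\text{where }(\mathcal B_-V)(s)=\min\Big\{(\mathcal BV)(s),\ \max_{a\ \rm seen}q_V(s,a)\Big\}.$$
Both operators are monotone $\gamma$-contractions. Both fix $V^\dagger$, since $\delta<\Delta^\dagger(s)$ at every state. Hence $V=V^\dagger$. Now $V<\max q$ everywhere, so every state is in case (a) and $\pi=\pi^\dagger$.

*Part 3.* Let $\kappa<M$. Take one state with rewards $(1,0,0)$ and behavior probabilities $(\theta,\theta,1-2\theta)$. As $\theta\to0$,
$$\frac{(1-\theta)^M-(1-2\theta)^M}{\theta}\to M .$$
For small $\theta$ we can therefore choose $\delta$ with
$$\kappa\theta+(1-2\theta)^M<\delta<(1-\theta)^M=\Delta^\dagger .$$
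For $q=r$ we have $F(0)=\kappa\theta+\delta>0$. So $0<\rho(r)<1$, and $\pi^\dagger$ plays only the first action.

First let $\gamma=0$. Let the actor play the second action, and set $Q=(1,v,0)$ with
$$v=\frac{\delta+(1-\theta)^M-(1-2\theta)^M}{\kappa\theta+(1-\theta)^M}>1 .$$
The second action is the unique greedy action, and
$$L=v\big(1-(1-\theta)^M\big)+(1-\theta)^M-(1-2\theta)^M .$$
The definition of $v$ gives $-\kappa\theta v=v-L-\delta$. This is (1) for the second action with imagination off. For the other two actions, both sides of (1) vanish.

For general $\gamma$, add $\gamma v/(1-\gamma)$ to every entry of $Q$. This shifts $q_V$, $Q$ and $z$ equally, so (1) still holds. ∎

### A.5 Limitations of Theoretical Results

All results are tabular, with a single critic and a cap sampled from $\beta$ itself. They do not cover function approximation, through which imagined values of unseen actions can influence seen ones. Theorem 4 assumes a greedy actor, no target network and $\delta\le0$. Its constants depend on the instance and are not optimized. For positive offsets and for soft actors, we characterize equilibria but do not prove that training converges.
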